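\documentclass[11pt,a4paper]{scrartcl}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tcolorbox}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\risk}{\mathcal{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\operatorname{\mathbb{E}}}
\newcommand{\Prob}{\operatorname{Prob}}
\newcommand{\CC}{\operatorname{CCdim}}
\newcommand{\depth}{\operatorname{depth}}
\newcommand{\unif}{\operatorname{unif}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\nxt}{\operatorname{next}}
\newcommand{\fhat}{\widehat{f}}
\newcommand{\fstar}{f^\star}
\renewcommand{\phi}{\varphi}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
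\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{The Number of Convex Surrogates Needed for Structured Prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study whether a consistent convex surrogate of low dimension makes a structured loss efficiently learnable. The answer depends on how many convex problems may be solved in sequence. For every loss on a label space $\Y$ with convex calibration dimension $k$, we show that $O(\varepsilon^{-2}\log|\Y|)$ normalized convex problems, each solved to accuracy of order $\varepsilon^4/k$, guarantee excess risk $\varepsilon$. We then prove that this number is optimal up to a factor $(\log\log|\Y|)^2$, for constant $\varepsilon$ and polylogarithmic $k$. In particular, a single surrogate is not enough. We give an explicit loss on sequences that has a consistent convex surrogate of dimension polynomial in $\log|\Y|$ and can be learned from left to right with polynomial constants. Yet every convex surrogate for it, in any dimension and with any decoding, has normalized calibration function at most $\exp(-\Omega(\sqrt{\log|\Y|}))$ at constant excess risk.
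\end{abstract}

\section{Introduction}

In structured prediction the labels are combinatorial objects such as sequences or permutations. The label space $\Y$ is exponentially large, and a method is regarded as efficient when its cost is polynomial in the length $\log|\Y|$ of a label. The standard approach minimizes a convex surrogate of the task loss $L$ and decodes the result into a discrete output.

Two quantities govern the cost of this approach. The first is the \emph{dimension} of the surrogate, that is, the number of real functions to be learned. Its minimum over consistent convex surrogates is the convex calibration dimension of Ramaswamy and Agarwal \cite{RA16}, which has been bounded for many losses \cite{RTA18,FFW21,Zhang26a,Zhang26b}. The second is the \emph{calibration function} \cite{BJM06}, which tells how accurately the surrogate has to be minimized. Osokin, Bach and Lacoste-Julien \cite{OBL17} observed that it can be exponentially small for a consistent surrogate, and normalized it so that it measures sample complexity. Nowak-Vila, Bach and Rudi \cite{NBR19} control both quantities through an affine decomposition of the loss, in a framework that covers the quadratic surrogate \cite{CRR16} and conditional random fields (CRFs). Later works obtained calibration bounds for other families of surrogates \cite{Blondel19,FW21,CBFA25}. These results leave a basic question open: if a loss has \emph{some} consistent convex surrogate of low dimension, can it be learned by convex risk minimization with polynomial constants?

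We show that it can if several convex problems are solved in sequence, that in general it cannot with only one, and we determine how many are needed. In Sec.~\ref{sec:framework} we define a \emph{cascade} as a sequence of convex surrogates, each of which may depend on the predictions of the previous ones. This is the structure of boosting and of left-to-right methods in the spirit of \cite{DLM09,RPHF11}. In Sec.~\ref{sec:analysis} we prove that every loss has a cascade of depth $O(\log|\Y|)$ whose constants are polynomial in the convex calibration dimension (Thm.~\ref{th:upper}). Our main result is a nearly matching lower bound for an explicit loss of small convex calibration dimension (Thms.~\ref{th:dimension} and~\ref{th:lower}).

The upper bound combines the subgradient argument behind the known dimension lower bounds \cite{RA16,FFW21} with the entropy potential of multiplicative weights, as used in \cite{HR10,Feldman17}. The lower bound needs a different tool. Earlier impossibility results for general convex formulations go through the dimension \cite{RA16,FFW21} or through statistical query complexity \cite{FGV17}, and both are small for our loss. Separations between rounds of statistical queries \cite{KLNRS11} do not apply directly either, because one convex minimization may itself use many rounds. We instead prove an inequality satisfied by the minimal Bayes risk of every Lipschitz convex surrogate, and chain exponentially many copies of it. The inequality uses Fourier analysis on cosets, as do the non-embeddability results of Khot and Naor \cite{KN06}, together with the root-counting argument behind small-bias sets \cite{AGHP92}.

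Finally, Sec.~\ref{sec:methods} draws the consequences for existing methods. No single convex surrogate has a polynomial calibration function for our loss (Thm.~\ref{th:single}), and every polyhedral embedding of it has exponential dimension (Prop.~\ref{prop:embedding}), while a simple left-to-right method has polynomial guarantees (Prop.~\ref{prop:sequential}). To our knowledge, this is the first loss of small convex calibration dimension for which all convex surrogates are shown to be inefficient.

\section{Setting}\label{sec:setting}

\subsection{Supervised Learning}

We follow the notation of \cite{NBR19}. Let $\Y$ and $\Z$ be finite sets of labels and outputs with $|\Y|\geq2$, let $L:\Z\times\Y\to[0,1]$ be the loss, and let $\rho$ be a distribution on $\X\times\Y$. The risk of a possibly randomized predictor $f$ is $\risk(f)=\E L(f(X),Y)$, and $\fstar$ denotes a minimizer. For $q\in\Prob(\Y)$, the Bayes risk and the excess Bayes risk are
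\[
\ell(z,q)=\E_{Y\sim q}L(z,Y),\qquad \delta\ell(z,q)=\ell(z,q)-\min_{z'\in\Z}\ell(z',q),
\]
so that $\risk(f)-\risk(\fstar)=\E\,\delta\ell(f(X),\rho(\cdot|X))$. Logarithms are natural, $\|\cdot\|$ is the Euclidean norm, and $[n]=\{1,\dots,n\}$.

\subsection{Dimension and Calibration of Convex Surrogates}

A \emph{convex surrogate} of dimension $k$ is a function $S:\V\times\Y\to\R_+$, where $\V\subseteq\R^k$ is nonempty and convex and each $S(\cdot,y)$ is convex. We write $s(v,q)=\E_{Y\sim q}S(v,Y)$ and $\delta s(v,q)=s(v,q)-\inf_{v'\in\V}s(v',q)$. Given a decoding $d:\V\to\Z$, the \emph{calibration function} is
\[
\zeta(\varepsilon)=\inf\{\delta s(v,q)\;:\;v\in\V,\ q\in\Prob(\Y),\ \delta\ell(d(v),q)\geq\varepsilon\}.
\]

\begin{definition}[Convex calibration dimension \cite{RA16}]
The pair $(S,d)$ is calibrated if $\inf\{\delta s(v,q):\delta\ell(d(v),q)>0\}>0$ for every fixed $q$. The convex calibration dimension $\CC(L)$ is the smallest dimension of a calibrated pair.
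\end{definition}

Calibration is equivalent to consistency \cite{RA16}, but it carries no rate. The function $\zeta$ carries one only after a normalization, since it scales with $S$. In the well-specified kernel setting, averaged stochastic gradient descent (ASGD) with radius $D$ and gradient bound $M$ reaches surrogate excess risk $2DM/\sqrt n$ from $n$ samples. The guarantees of \cite{OBL17,NBR19} therefore depend on the ratio $\zeta/(DM)$. We normalize accordingly.

\begin{definition}[Normalized surrogate]
A convex surrogate is normalized if $\V$ is the closed unit ball of a Euclidean space, of any dimension, and each $S(\cdot,y)$ is $1$-Lipschitz.
\end{definition}

\section{Cascade Framework}\label{sec:framework}

\subsection{Cascades of Convex Surrogates}

A \emph{cascade of depth $N$} consists of unit balls $\V_1,\dots,\V_N$, a normalized surrogate $S_n(\cdot,\cdot\,|\,v_{<n})$ on $\V_n$ for every $n$ and every history $v_{<n}=(v_1,\dots,v_{n-1})$, and a decoding $d:\V_1\times\dots\times\V_N\to\Prob(\Z)$. The decoding and the dependence on the history are only required to be measurable. A usual surrogate method is a cascade of depth one.

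\begin{tcolorbox}[colframe=black!25,colback=black!2]
\textbf{Learning.} For $n=1,\dots,N$, keep $g_1,\dots,g_{n-1}$ fixed and fit $g_n:\X\to\V_n$ by minimizing the convex risk $\E\, S_n(g_n(X),Y\,|\,g_{<n}(X))$. The excess risk of stage $n$ is
\[
\Delta_n=\E\,\delta s_n\big(g_n(X),\rho(\cdot|X)\,\big|\,g_{<n}(X)\big).
\]
\textbf{Inference.} Given $x$, draw $\fhat(x)$ from $d(g_1(x),\dots,g_N(x))$.
\end{tcolorbox}

\begin{definition}[Depth of a loss]
A cascade is $(\varepsilon,\tau)$-calibrated for $L$ if, for every input space, every $\rho$ and all measurable $g_1,\dots,g_N$,
\[
\max_n\Delta_n\leq\tau\quad\Longrightarrow\quad\risk(\fhat)-\risk(\fstar)\leq\varepsilon.
\]
We denote by $\depth_L(\varepsilon,\tau)$ the smallest depth of such a cascade, and set it to $\infty$ if there is none.
\end{definition}

The tolerance $\tau$ plays the role of $\zeta(\varepsilon)/(DM)$. If the assumptions of the ASGD analysis hold at every stage, each stage needs a number of samples proportional to $\tau^{-2}$. A cascade is thus efficient when $N$ and $1/\tau$ are polynomial in $\log|\Y|$ and $1/\varepsilon$.

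\subsection{Bounded Surrogates}

Another natural convention is to bound the range of the surrogate and its dimension. The next lemma, proved in Appendix~\ref{app:general}, reduces it to ours.

\begin{lemma}[Normalization]\label{lem:normalization}
Let $S$ be a convex surrogate of dimension $k\geq1$ with values in $[0,1]$. Let $\eta\in(0,1]$ and $\Lambda=2k/\eta$. There are a normalized surrogate $\tilde S$ of dimension $k$ and a measurable map $\pi$ from the unit ball to a finite subset of $\V$ such that, for all $v$ and $q$,
\[
\delta s(\pi(v),q)\leq\eta+\Lambda\,\delta\tilde s(v,q),
\qquad
0\leq\Lambda\min\tilde s(\cdot,q)-\inf s(\cdot,q)\leq\eta .
\]
\end{lemma}

\section{Theoretical Analysis}\label{sec:analysis}

We first bound the depth of an arbitrary loss in terms of its convex calibration dimension. We then construct a loss for which this bound is nearly attained.

\subsection{Logarithmic Depth Is Sufficient}

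A loss of small convex calibration dimension may have full rank. However, it has a low-dimensional decomposition that is one-sided and depends on a reference distribution. This is the dual form of the fact that decision regions contain flats of small codimension \cite{RA16,FFW21}. Appendix~\ref{app:general} gives a proof that does not assume that minimizers exist.

\begin{lemma}[Local affine decomposition]\label{lem:local}
Let $\CC(L)\leq k$ and let $q$ have full support. There are $z_q\in\Z$, $\phi_q:\Y\to\R^k$ and $\psi_q:\Z\to\R^k$ such that $\E_{Y\sim q}\phi_q(Y)=0$ and
\[
L(z,y)-L(z_q,y)\geq\langle\psi_q(z),\phi_q(y)\rangle\qquad\forall z\in\Z,\ y\in\Y.
\]
\end{lemma}

\begin{theorem}[Upper bound for all losses]\label{th:upper}
Let $\CC(L)\leq k$ with $k\geq1$, and let $\varepsilon\in(0,1]$. Then
\[
\depth_L\Big(\varepsilon,\frac{\varepsilon^4}{1800\,k}\Big)\leq\Big\lceil\frac{30\log|\Y|}{\varepsilon^2}\Big\rceil,
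\]
and every stage of the cascade has dimension $k$.
\end{theorem}

\begin{proof}
Let $N$ be the right-hand side and $\eta=\varepsilon^2/30$. For $x\leq1/5$ put $\sigma(x)=-\log(2-e^x)$. This function is increasing and convex, and $\sigma+\log2$ takes values in $[0,1]$. Since $\sigma(0)=0$, $\sigma'(0)=1$ and $\sigma''\leq5$, we have $\sigma(x)\leq x+\frac52x^2$.

The cascade maintains a distribution $q_n$ of full support, starting from the uniform distribution $q_1$. Write $z_n,\phi_n,\psi_n$ for the objects of Lemma~\ref{lem:local} at $q_n$, and define
\[
S_n(\theta,y)=\sigma(\langle\theta,\phi_n(y)\rangle)+\log2
\quad\text{on}\quad
\{\theta\in\R^k:\langle\theta,\phi_n(y)\rangle\leq1/5\ \ \forall y\}.
\]
Stage $n$ is the normalization $\tilde S_n$ of $S_n$ from Lemma~\ref{lem:normalization}. Given its prediction $v_n$, set $\theta_n=\pi_n(v_n)$ and
\[
q_{n+1}(y)=q_n(y)\big(2-e^{\langle\theta_n,\phi_n(y)\rangle}\big)/c_n,
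\]
where $c_n$ is the normalizing constant. As $\phi_n$ is centered under $q_n$, Jensen's inequality gives $c_n\leq1$. The decoding outputs $z_n$ for a uniformly random $n\in[N]$. Each $q_n$ takes finitely many values, so all these maps are measurable.

Fix $p\in\Prob(\Y)$ and a history. Let $z$ be optimal for $p$ and let $r_n=\delta\ell(z_n,p)\in[0,1]$. The point $\theta=(r_n/5)\psi_n(z)$ satisfies
\[
\langle\theta,\phi_n(y)\rangle\leq\frac{r_n}{5}\big(L(z,y)-L(z_n,y)\big)\leq\frac15 .
\]
It is therefore feasible, and $\inf s_n(\cdot,p)-\log 2\leq-r_n^2/5+r_n^2/10=-r_n^2/10$. Hence
\[
\KL(p\|q_{n+1})-\KL(p\|q_n)\leq s_n(\theta_n,p)-\log2\leq-\frac{r_n^2}{10}+\eta+\frac{2k}{\eta}\,\delta\tilde s_n(v_n,p).
\]
We sum over $n$ and use $\KL(p\|q_1)\leq\log|\Y|$. We then take $p=\rho(\cdot|X)$ and $v_n=g_n(X)$, and average over $X$. By Jensen's inequality,
\[
\big(\risk(\fhat)-\risk(\fstar)\big)^2\leq\frac1N\sum_{n=1}^N\E\, r_n^2\leq10\Big(\frac{\log|\Y|}{N}+\eta+\frac{2k}{\eta}\max_n\Delta_n\Big).
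\]
If $\max_n\Delta_n\leq\varepsilon^4/(1800k)$, each term in the last bracket is at most $\varepsilon^2/30$.
\end{proof}

The theorem needs no quantitative assumption on the calibrated surrogate, which may be unbounded or arbitrarily ill-conditioned. It is a statement about calibration only, and we do not claim that $\phi_q$ is easy to compute for a general loss.

\begin{remark}[Smoothness and randomization]
Replacing each stage by its Moreau envelope with parameter $\tau$ lowers it by at most $\tau/2$. The stages can thus be taken smooth at the price of halving the tolerance. Moreover, the guarantee holds on average over $n$, so for given $\rho$ and predictors it holds for some deterministic choice of $n$.
\end{remark}

\subsection{A Loss on Sequences}\label{sec:loss}

Fix $T\geq2$ and a prime $m$ with $4T^2\leq m\leq8T^2$, and let $\F$ be the field with $m$ elements. The labels are the sequences of length $T$ over the alphabet $\F^2$:
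\[
\Y=(\F^2)^T=\F^{2T},\qquad\log|\Y|=2T\log m=\Theta(T\log T).
\]
We write $[y]_t\in\F^2$ for the $t$-th symbol of $y$, and $E_t$ for the subspace of sequences whose first $t$ symbols vanish. Thus $E_0=\Y$ and $E_T=\{0\}$.

\paragraph{Corrections.} Let $A=\F\cup\{\infty\}$ be the set of \emph{directions}. For $t\in[T]$ and $a\in\F$, define
\[
\gamma_t(a)=(\underbrace{0,\dots,0}_{2t-2},1,a,a^2,\dots,a^{2T-2t+1}),
\]
and let $\gamma_t(\infty)$ be the $2t$-th vector of the canonical basis. The set of \emph{corrections at position $t$} is $\Gamma_t=\bigcup_{a\in A}\F\gamma_t(a)\subseteq E_{t-1}$. A correction changes the $t$-th symbol and propagates to the later ones. The map $u\mapsto[u]_t$ is a bijection from $\Gamma_t$ to $\F^2$. Hence every $y$ has a unique decomposition
\begin{equation}\label{eq:decomposition}
y=u_1(y)+\dots+u_T(y),\qquad u_t(y)\in\Gamma_t,
\end{equation}
which is computed from left to right. For $I\subseteq[T-1]$ and directions $a=(a_t)$, we put $V_I(a)=\operatorname{span}\{\gamma_t(a_t):t\in I\}$.

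\paragraph{Outputs and loss.} An output is either the abstention $\bot$ or a triple $z=(o,I,a)$, with an \emph{anchor} $o\in\Y$, a set $I\subseteq[T-1]$ and directions $a\in A^I$. Its \emph{core} and \emph{extended core} are
\[
C(z)=o+V_I(a),\qquad C^+(z)=C(z)+\sum_{t\in[T-1]\setminus I}\Gamma_t .
\]
The loss is
\begin{equation}\label{eq:loss}
L_T(z,y)=\tfrac12\,1(y\notin C(z))+\tfrac12\,1(y\notin C^+(z)),\qquad L_T(\bot,y)=\tfrac18 .
\end{equation}
In words, one predicts a sequence and announces, at some positions, a direction in which it may need correcting. The loss is $0$ if the announced corrections reach the label, and $1/2$ if corrections at the remaining positions are also needed. It is $1$ if an announced direction is wrong or the last position needs a correction. The loss can be evaluated in time polynomial in $T$, and $\log|\Z|=O(\log|\Y|)$.

\begin{theorem}[Small dimension]\label{th:dimension}
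We have $\CC(L_T)\leq200\,T^6\leq\log^6|\Y|$.
\end{theorem}

The proof is in Appendix~\ref{app:dimension}. A good anchor can be found one symbol at a time, and for a good anchor the choice of $(I,a)$ has an exact convex relaxation. These $T+1$ steps can be merged into one calibrated convex surrogate, by giving each step a much larger weight than the next.

\subsection{Logarithmic Depth Is Necessary}

\begin{theorem}[Lower bound for all cascades]\label{th:lower}
Let $0<\tau\leq1/m$, and consider any cascade for $L_T$ of depth
\[
N<\frac{\log|\Y|}{28\log^2(1/\tau)} .
\]
There are a distribution $\rho$ with finite input space and predictors $g_1,\dots,g_N$ such that
\[
\max_n\Delta_n\leq\tau,\qquad\risk(\fstar)=0,\qquad\risk(\fhat)\geq1/8 .
\]
\end{theorem}

There is no restriction on the dimension, the smoothness or the computational cost of the stages. The proof is in Appendix~\ref{app:lower}, and its idea is as follows. Split the positions into blocks. For a convex surrogate, not knowing the corrections in one block is almost as costly as knowing nothing about \emph{all later positions}. Ordering the subsets of $b$ blocks as binary numbers then produces $2^b$ essentially disjoint increments of the minimal surrogate risk. Each measures the value of the information that follows these blocks, and they sum to at most about one. So in some situation this information is almost worthless to the surrogate, although the task loss depends on it. Each stage can thus be confined to $O(\log^2(1/\tau))$ further bits of the label.

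Thms.~\ref{th:upper}, \ref{th:dimension} and~\ref{th:lower} together give the following.

\begin{corollary}[Worst-case depth]
Fix $\varepsilon\in(0,1/8)$ and $c\geq7$, and let $\tau=(\log|\Y|)^{-c}$. As $|\Y|\to\infty$, every loss with $\CC(L)\leq\log^6|\Y|$ satisfies $\depth_L(\varepsilon,\tau)=O(\log|\Y|)$. The losses $L_T$ belong to this class and satisfy
\[
\depth_{L_T}(\varepsilon,\tau)=\Omega\Big(\frac{\log|\Y|}{(\log\log|\Y|)^2}\Big).
\]
\end{corollary}

\section{Analysis of Existing Surrogate Methods}\label{sec:methods}

We now compare the main families of methods on the loss $L_T$. The proofs are in Appendix~\ref{app:methods}.

\subsection{Methods Based on a Single Surrogate}

\begin{theorem}[No convex surrogate is efficient]\label{th:single}
Let $T\geq250$ and $\tau_T=\exp(-\frac16\sqrt{\log|\Y|})$. Let $S$ be any convex surrogate and $d$ any decoding for $L_T$.
\begin{itemize}
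\item[(1)] Suppose that $\V$ contains a ball of radius $D>0$ on which each $S(\cdot,y)$ is $M$-Lipschitz, with $M>0$, and that for every $q$ this ball contains a point $v$ with $\delta s(v,q)\leq\beta$. Then $\zeta(1/16)\leq\beta+16\,DM\,\tau_T$.
\item[(2)] Suppose that $S$ has dimension $k\geq1$ and values in $[0,1]$. Then $\zeta(1/16)\leq12\sqrt{k\,\tau_T}$.
\end{itemize}
\end{theorem}

\paragraph{Quadratic surrogates, CRFs and structured hinge losses.} If the ball contains minimizers, then $\beta=0$, and the quantity $(DM/\zeta(1/16))^2$ that governs the ASGD sample size is $\exp(\Omega(\sqrt{\log|\Y|}))$. The same holds whenever $\beta\leq\zeta(1/16)/2$, which allows for minimizers at infinity as in CRFs. No choice of decomposition, potential or link in \cite{NBR19} avoids this. Since consistency is not assumed, accepting a small bias, as proposed in \cite{OBL17}, does not help either.

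\paragraph{Polyhedral surrogates.} Consistent polyhedral surrogates have linear calibration bounds \cite{FW21}, and so do the smooth surrogates of \cite{CBFA25}. By Thm.~\ref{th:single}, their normalized slope is superpolynomially small for $L_T$. The usual way to design a polyhedral surrogate is by \emph{embedding} \cite{FFW20,FFW24}. If $S$ embeds $L$, there are in particular a subset $\Z'\subseteq\Z$ and a map $\iota:\Z'\to\V$ with $S(\iota(z),\cdot)=L(z,\cdot)$, such that for every $q$ some $z\in\Z'$ minimizes $\ell(\cdot,q)$ while $\iota(z)$ minimizes $s(\cdot,q)$. This can require an exponentially larger dimension than calibration does.

\begin{proposition}[Embedding dimension]\label{prop:embedding}
Every convex surrogate that embeds $L_T$ has dimension at least $|\Y|^{1/16}/512$.
\end{proposition}

\subsection{Sequential Methods}

For $L_T$, a cascade of nearly optimal depth is explicit.

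\begin{proposition}[Left-to-right learning]\label{prop:sequential}
There is a sequence of $T$ least-squares stages followed by one polyhedral stage such that, before normalization,
\[
\risk(\fhat)-\risk(\fstar)\leq36m^2\sum_{t=1}^T\Delta_t+(T+1)\Delta_{T+1}.
\]
The dimensions, diameters and Lipschitz constants of the stages are polynomial in $T$. So is the time needed to evaluate the stages and to decode.
\end{proposition}

\begin{remark}[Scope of the lower bounds]
Like all results on calibration functions, Thms.~\ref{th:lower} and~\ref{th:single} concern what a small surrogate excess risk guarantees. They do not describe a particular optimizer on a particular model. The loss $L_T$ was built for the proof, and we do not know whether a loss in common use behaves in the same way. We also leave open whether $\sqrt{\log|\Y|}$ in Thm.~\ref{th:single} can be raised to $\log|\Y|$ for another loss of polylogarithmic dimension.
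\end{remark}

\newpage
\appendix

\section*{Organization of the Appendix}
\begin{itemize}
\item[\textbf{A.}] \emph{General Results on Convex Surrogates}
\item[\textbf{B.}] \emph{Lower Bound on the Depth}
\item[\textbf{C.}] \emph{Convex Calibration Dimension of the Sequence Loss}
\item[\textbf{D.}] \emph{Single Surrogates and Sequential Methods}
\end{itemize}

\section{General Results on Convex Surrogates}\label{app:general}

\begin{proof}[Proof of Lemma~\ref{lem:normalization}]
Since $S$ is bounded, there is a finite set $\mathcal N\subseteq\V$ such that every vector $S(v,\cdot)$ is within $\eta/4$, in the supremum norm, of some $S(v',\cdot)$ with $v'\in\mathcal N$. Let $K$ be the convex hull of $\mathcal N$. By John's theorem \cite{John48}, there are affine coordinates on the affine hull of $K$ in which $B/k\subseteq K\subseteq B$, where $B$ is the unit ball. If this hull has dimension less than $k$, we add unused coordinates at the end of the construction.

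Let $K'=(1-\eta/2)K$. For $v\in K'$ we have $v+\Lambda^{-1}B\subseteq K$. As $S$ takes values in $[0,1]$, the subgradients of its restriction to $K$ have norm at most $\Lambda$ at $v$. So $S$ is $\Lambda$-Lipschitz on $K'$. By convexity, $S((1-\eta/2)v,y)\leq S(v,y)+\eta/2$ for $v\in K$. Hence $\min_{K'}s(\cdot,q)\leq\inf_\V s(\cdot,q)+3\eta/4$.

Define $\tilde S(v,y)=\min_{w\in K'}\{S(w,y)/\Lambda+\|v-w\|\}$. This function is convex and $1$-Lipschitz, and $\Lambda\tilde S=S$ on $K'$. Let $\Pi$ be the projection onto $K'$. Since $\|\Pi v-w\|\leq\|v-w\|$ for $w\in K'$, we have $\Lambda\tilde S(v,y)\geq S(\Pi v,y)$. Thus $\Lambda\min\tilde s(\cdot,q)=\min_{K'}s(\cdot,q)$, which gives the second claim. Let $\pi(v)$ be the first point of $\mathcal N$ whose loss vector is within $\eta/4$ of $S(\Pi v,\cdot)$. Then $s(\pi(v),q)\leq\Lambda\tilde s(v,q)+\eta/4$, which gives the first claim.
\end{proof}

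\begin{proof}[Proof of Lemma~\ref{lem:local}]
Let $(S,d)$ be calibrated with $\V\subseteq\R^k$. We use the following fact \cite[Thm.~16.4]{Rock70}. If the domains of finitely many proper convex functions $f_y$ share a relative interior point, then $(\sum_yf_y)^*(0)=\min\{\sum_yf_y^*(x_y):\sum_yx_y=0\}$, and the minimum is attained.

Apply it to $f_y=q(y)S(\cdot,y)$, extended by $+\infty$ outside $\V$, and set $\phi_q(y)=x_y/q(y)$. Then $\E_q\phi_q=0$, the numbers $c(y)=\inf_{v\in\V}\{S(v,y)-\langle v,\phi_q(y)\rangle\}$ are finite, and $\E_q c=\inf s(\cdot,q)$. Put
\[
e(v,y)=S(v,y)-\langle v,\phi_q(y)\rangle-c(y)\geq0 .
\]
Take a minimizing sequence $(v_j)$ for $s(\cdot,q)$ along which $d(v_j)$ is constant, and call this output $z_q$. We have $\E_q e(v_j,Y)\to0$. Since $q$ has full support, $e(v_j,y)\to0$ for every $y$.

Now let $p$ be any distribution with $\E_p\phi_q=0$. Then $s(v,p)=\E_p c+\E_p e(v,Y)$ for all $v$, so $\delta s(v_j,p)\to0$. By calibration, $z_q$ is optimal for $p$. For every $z$, the vector $L(z,\cdot)-L(z_q,\cdot)$ therefore defines a linear form that is nonnegative on the cone $\{p\in\R_+^\Y:\sum_yp(y)\phi_q(y)=0\}$. By Farkas' lemma, this vector is the sum of a nonnegative vector and a vector of the form $\langle\psi_q(z),\phi_q(\cdot)\rangle$.
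\end{proof}

\section{Lower Bound on the Depth}\label{app:lower}

We first prove an inequality for the minimal risk of a normalized surrogate. We then iterate it to defeat one stage, and finally treat the stages one after the other.

Fix a normalized surrogate $S$, a subspace $G\subseteq\Y$ and a coset $P$ of $G$. For a subspace $W\subseteq G$, define
\[
H(W)=\E_{y\sim\unif(P)}\ \min_v\ s\big(v,\unif(y+W)\big).
\]
This is the minimal surrogate risk when the label is uniform on $P$ and is known modulo $W$. The minimum of an average is at least the average of the minima, so $H$ is nondecreasing in $W$. Comparing with $v=0$ shows that $H(G)-H(\{0\})\leq1$. In this section, $\alpha$ denotes a uniformly random element of $\F^{T-1}$.

\subsection{An Inequality for the Minimal Surrogate Risk}

\begin{lemma}\label{lem:fourier}
Let $J\subseteq[t]$ with $t\leq T-1$. Suppose that $G$ contains $W$, $E_t$ and $\Gamma_j$ for all $j\in J$. Then
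\[
H(W+E_t)\leq\E_\alpha H\big(W+V_J(\alpha)\big)+m^{-|J|/4}.
\]
\end{lemma}

\begin{proof}
For $y\in P$, let $v_\alpha(y)$ minimize $s(\cdot,\unif(y+W+V_J(\alpha)))$, with the same choice for all points of a coset. Put
\[
f(y)=\E_\alpha v_\alpha(y),\qquad\bar f(y)=\E_{e\sim\unif(E_t)}f(y+e).
\]
Both functions take values in the unit ball, and $\bar f$ is constant on the cosets of $W+E_t$. With $y$ uniform on $P$, the Lipschitz property and then convexity give
\begin{align*}
H(W+E_t)\leq\E_y S(\bar f(y),y)&\leq\E_y S(f(y),y)+\E_y\|f(y)-\bar f(y)\|\\
&\leq\E_\alpha H\big(W+V_J(\alpha)\big)+\E_y\|f(y)-\bar f(y)\|.
\end{align*}
It remains to bound the last term. Extend $v_\alpha$, $f$ and $\bar f$ by zero outside $P$, which preserves their invariances, and expand them in the characters $y\mapsto\exp(2\pi i\,\xi\cdot y/m)$, $\xi\in\F^{2T}$. The coefficient of $f-\bar f$ at $\xi$ is $0$ if $\xi\perp E_t$, and is $\widehat f(\xi)$ otherwise.

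Suppose that $\xi\not\perp E_t$, so that $\xi$ has a nonzero coordinate of index greater than $2t$. For $j\in J$, the map $a\mapsto\xi\cdot\gamma_j(a)$ is then a nonzero polynomial of degree less than $2T$. It vanishes at $\alpha_j$ with probability at most $2T/m\leq m^{-1/2}$, and these events are independent. Since $v_\alpha$ is invariant under $V_J(\alpha)$, we have $\widehat v_\alpha(\xi)=0$ unless all of them occur. By the Cauchy--Schwarz inequality,
\[
\|\widehat f(\xi)\|^2=\|\E_\alpha\widehat v_\alpha(\xi)\|^2\leq m^{-|J|/2}\,\E_\alpha\|\widehat v_\alpha(\xi)\|^2 .
\]
Summing over these $\xi$ and using Parseval's identity, we get
\[
\E_y\|f(y)-\bar f(y)\|^2\leq m^{-|J|/2}\,\E_{\alpha,y}\|v_\alpha(y)\|^2\leq m^{-|J|/2}.\qedhere
\]
\end{proof}

\subsection{Analysis of One Stage}

\begin{lemma}\label{lem:counter}
Let $G=U+E_t$ for a subspace $U$. Let $b,r\geq1$ be integers with $t':=t+br\leq T-1$. There are $I\subseteq\{t+1,\dots,t'\}$ and $a\in\F^I$ such that $U'=U+V_I(a)$ satisfies
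\[
H(U'+E_{t'})-H(U')\leq2^{-b}+m^{-r/4}.
\]
\end{lemma}

\begin{proof}
For $i\in[b]$, let $J_i=\{t+(i-1)r+1,\dots,t+ir\}$. Write each integer $0\leq x<2^b$ as $x=\sum_{i=1}^bx_i2^{b-i}$ with $x_i\in\{0,1\}$, and let $I(x)=\bigcup_{i:x_i=1}J_i$. Define
\[
h^-_x=\E_\alpha H\big(U+V_{I(x)}(\alpha)\big),\qquad
h^+_x=\E_\alpha H\big(U+V_{I(x)}(\alpha)+E_{t'}\big).
\]
All these subspaces lie in $G$, because $\Gamma_j\subseteq E_t$ for $j>t$. We claim that
\begin{equation}\label{eq:carry}
h^+_x\leq h^-_{x+1}+m^{-r/4}\qquad\text{for }x<2^b-1 .
\end{equation}
Let $i$ be the last index with $x_i=0$, and let $I_0$ be the part of $I(x)$ that precedes $J_i$. Then $I(x+1)=I_0\cup J_i$. The positions in $I(x)\setminus I_0$ come after $J_i$, so
\[
V_{I(x)}(\alpha)+E_{t'}\subseteq V_{I_0}(\alpha)+E_{t+ir}.
\]
Condition on $(\alpha_j)_{j\in I_0}$. Monotonicity of $H$, followed by Lemma~\ref{lem:fourier} with $W=U+V_{I_0}(\alpha)$, $J=J_i$ and $t+ir$ in place of $t$, gives \eqref{eq:carry}. Summing over $x$, we obtain
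\[
\sum_{x=0}^{2^b-1}(h_x^+-h_x^-)\leq h^+_{2^b-1}-h^-_0+2^bm^{-r/4}\leq1+2^bm^{-r/4}.
\]
Some $x$ thus has $h_x^+-h_x^-\leq2^{-b}+m^{-r/4}$, and some value of $\alpha$ does at least as well as the average.
\end{proof}

\subsection{Analysis of the Cascade}

We use two properties of $L_T$. First, a distribution supported on a core has minimal Bayes risk zero. Second,
\begin{equation}\label{eq:blind}
\min_{z\in\Z}\ell(z,q)=1/8\quad\text{if $q$ is invariant under translation by $E_{T-1}$.}
\end{equation}
Indeed, if $z$ has anchor $o$, then every $y\in C^+(z)$ satisfies $u_T(y-o)=0$. Adding $e\in E_{T-1}=\Gamma_T$ to $y$ adds $e$ to $u_T(y-o)$. So $C^+(z)$ meets each coset of $E_{T-1}$ at most once, and $\ell(z,q)\geq1-m^{-2}>1/8$.

\begin{proof}[Proof of Thm.~\ref{th:lower}]
Let $\kappa=\log(1/\tau)$, so that $\kappa\geq\log m\geq\log17$. Choose
\[
b=\lceil\log_2(2/\tau)\rceil\leq2.2\,\kappa,\qquad
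r=\Big\lceil\frac{4\log(2/\tau)}{\log m}\Big\rceil\leq\frac{6\kappa}{\log m}.
\]
Then $2^{-b}+m^{-r/4}\leq\tau$. The assumption on $N$ reads $N<T\log m/(14\kappa^2)$, so $Nbr\leq T-1$. Put $t_n=nbr$.

\emph{The predictors.} Take $\X=\Y$. We build successively finer partitions $\mathcal P_0,\dots,\mathcal P_N$ of $\X$. Each cell $P\in\mathcal P_n$ carries a subspace $U_P$ of the form $V_I(a)$ with $I\subseteq[t_n]$, and is a coset of $U_P+E_{t_n}$. The predictors $g_1,\dots,g_n$ are constant on it. We start from $\mathcal P_0=\{\Y\}$ and $U_\Y=\{0\}$.

Let $P\in\mathcal P_{n-1}$. The history $g_{<n}$ is constant on $P$, so stage $n$ uses a single normalized surrogate there. Apply Lemma~\ref{lem:counter} to this surrogate and the coset $P$, with $U=U_P$ and $t=t_{n-1}$. It returns a subspace $U'\supseteq U_P$. Split $P$ into cosets of $U'+E_{t_n}$. On each such coset $P'$, set $U_{P'}=U'$ and let $g_n$ be a fixed minimizer of $s_n(\cdot,\unif(P')\,|\,g_{<n})$.

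\emph{The distribution.} Let $X$ be uniform on $\X$. For $x$ in a cell $Q\in\mathcal P_N$, let $\rho(\cdot|x)=\unif(x+U_Q)$. Given $X\in Q$, the label $Y$ is uniform on $Q$. The same then holds for the cells of every $\mathcal P_n$.

\emph{The surrogate risks.} Fix $n$ and $P\in\mathcal P_{n-1}$, with $H$ and $U'$ as in the construction. Given $X\in P$, the risk of $g_n$ at stage $n$ equals $H(U'+E_{t_n})$. Every final cell $Q\subseteq P$ has $U_Q\supseteq U'$. So for $x\in P$, the distribution $\rho(\cdot|x)$ is the average of $\unif(y+U')$ over $y\sim\rho(\cdot|x)$. It follows that
\[
\E\Big[\min_vs_n\big(v,\rho(\cdot|X)\,|\,g_{<n}\big)\ \Big|\ X\in P\Big]\geq H(U').
\]
By Lemma~\ref{lem:counter}, the excess risk of stage $n$ given $X\in P$ is at most $\tau$. Hence $\Delta_n\leq\tau$.

\emph{The task risk.} Each set $x+U_Q$ is a core, so $\risk(\fstar)=0$. All predictors are constant on a final cell $Q$, so $\fhat(X)$ is independent of $Y$ given $X\in Q$. Finally, $\unif(Q)$ is invariant under $E_{t_N}\supseteq E_{T-1}$, and \eqref{eq:blind} gives $\risk(\fhat)\geq1/8$.
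\end{proof}

\section{Convex Calibration Dimension of the Sequence Loss}\label{app:dimension}

This section has three parts. We show how to find an anchor, how to predict given an anchor, and how to merge these steps into one convex surrogate.

A core $C$ is \emph{likely} under $q$ if $q(C)\geq3/4$. An anchor $o$ is \emph{$t$-valid} for $q$ if $o\in C+E_t$ for every likely core $C$. Every anchor is $0$-valid, and a $T$-valid anchor lies in all likely cores.

\subsection{Finding an Anchor}

For $t\in[T]$ and $o\in\Y$, consider the least-squares surrogate
\begin{equation}\label{eq:leastsquares}
S_{t,o}(w,y)=\big\|w-\mathbf{1}_{[u_t(y-o)]_t}\big\|^2\in[0,2],\qquad w\in\Prob(\F^2)\subset\R^{m^2},
\end{equation}
where $\mathbf 1_c$ is the point mass at $c$. Its excess Bayes risk is $\|w-\mu\|^2$, where $\mu$ is the law of $[u_t(Y-o)]_t$ under $q$.

\begin{lemma}\label{lem:next}
There is a map $\nxt_t:\Y\times\Prob(\F^2)\to\Y$ with the following property for every $q$. If $o$ is $(t-1)$-valid for $q$ and $\delta s_{t,o}(w,q)<1/(36m^2)$, then $\nxt_t(o,w)$ is $t$-valid for $q$.
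\end{lemma}

\begin{proof}
Call a point or an affine line of $\F^2$ \emph{heavy} if its mass under $w$ exceeds $2/3$. The heavy sets have a common point. Indeed, a point of mass at least $1/3$ belongs to all of them. If there is no such point, then no point is heavy and at most one line is heavy, since two heavy lines would intersect in a point of mass greater than $1/3$. Let $c$ be the first common point. Let $\nxt_t(o,w)=o+\tilde c$, where $\tilde c$ has symbol $c$ at position $t$ and zeros elsewhere.

Let $C$ be a likely core. Since $o$ is $(t-1)$-valid, we can write $C=o+e+V_I(a)$ with $e\in E_{t-1}$. Put $\gamma=\gamma_t(a_t)$ if $t\in I$, and $\gamma=0$ otherwise. For $y\in C$ we have $y-o=e+\sum_{j\in I}\beta_j\gamma_j(a_j)$ with $\beta_j\in\F$. The terms with $j<t$ belong to $\Gamma_j$, and the remaining terms add up to an element of $E_{t-1}$. By uniqueness in \eqref{eq:decomposition}, $[u_t(y-o)]_t$ is the $t$-th symbol of that element. It therefore lies in the point or line $[e]_t+\F[\gamma]_t$.

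This set has mass at least $3/4$ under $\mu$. As $\|w-\mu\|_1\leq m\|w-\mu\|<1/6$, it is heavy. Hence $c=[e+\beta\gamma]_t$ for some $\beta\in\F$. Then $o+\tilde c$ differs from $o+e+\beta\gamma\in C$ by an element of $E_t$.
\end{proof}

\subsection{An Exact Relaxation Given an Anchor}

The next construction is a half-integral relaxation of the kind studied in \cite{IWY16}.

\begin{lemma}\label{lem:relaxation}
There is a polytope $\W\subset\R^{1+(T-1)(m+1)}$ and, for every $o\in\Y$, a polyhedral convex surrogate $S_o:\W\times\Y\to[0,1]$ with a decoding $d_o$, such that
\[
\delta\ell(d_o(w),q)\leq(T+1)\,\delta s_o(w,q)\qquad\text{for all $w\in\W$, whenever $o$ is $T$-valid for $q$.}
\]
\end{lemma}

\begin{proof}
A point $w\in\W$ consists of $\lambda\in[0,1]$ and numbers $w_t(a)\geq0$ for $t\in[T-1]$ and $a\in A$, subject to $w_t(a)+w_t(a')\leq\lambda$ for $a\neq a'$. Given $y$, write $u_t=u_t(y-o)$. If $u_t\neq0$, let $a(u_t)$ be the unique direction with $u_t\in\F\gamma_t(a(u_t))$. Define $R(w,y)=0$ if $u_T\neq0$, and otherwise
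\[
R(w,y)=\min\big(\{\lambda\}\cup\{w_t(a(u_t)):u_t\neq0\}\big).
\]
Set $S_o(w,y)=(1-\lambda)/8+\lambda-R(w,y)$. This function is convex and polyhedral, with values in $[0,1]$.

For $z=(o,I,a)$, uniqueness in \eqref{eq:decomposition} shows that $y\in C^+(z)$ if and only if $u_T=0$ and $u_t\in\F\gamma_t(a_t)$ for all $t\in I$. Moreover, $y\in C(z)$ if and only if, in addition, $u_t=0$ for all $t\notin I$.

\emph{The optimal output is represented.} The point $w=0$ has loss vector $L_T(\bot,\cdot)$. For $z=(o,I,a)$, take $\lambda=1$, let $w_t$ be the indicator of $a_t$ for $t\in I$, and let $w_t\equiv1/2$ for $t\notin I$. This point has loss vector $L_T(z,\cdot)$. An optimal output $z\neq\bot$ has $\ell(z,q)\leq1/8$, so its core is likely and contains $o$. Replacing its anchor by $o$ changes neither $C(z)$ nor $C^+(z)$. Thus
\begin{equation}\label{eq:represented}
\min_w s_o(w,q)\leq\min_z\ell(z,q).
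\end{equation}

\emph{Every point can be rounded.} Given $w$, define a random output $Z$ as follows. With probability $1-\lambda$, abstain. Otherwise draw $\theta$ uniformly in $(\lambda/2,\lambda)$ and output $(o,I,a)$, where $I=\{t:\max_{a'}w_t(a')>\theta\}$ and $a_t$ is the unique direction with $w_t(a_t)>\lambda/2$.

Fix $y$ and write $R=R(w,y)$. If $R>\theta$, then $u_T=0$, and every $t$ with $u_t\neq0$ lies in $I$ and has $a_t=a(u_t)$. So $y\in C(Z)$. If $R>\lambda-\theta$, then $u_T=0$, and $w_t(a')\leq\lambda-R<\theta$ whenever $u_t\neq0$ and $a'\neq a(u_t)$. So $y\in C^+(Z)$. The probabilities of these two events, given $Z\neq\bot$, sum to $2R/\lambda$. Therefore
\[
\E\, L_T(Z,y)\leq(1-\lambda)/8+\lambda-R=S_o(w,y).
\]
Together with \eqref{eq:represented}, this gives $\E\,\delta\ell(Z,q)\leq\delta s_o(w,q)$. The sets $I$ are nested as $\theta$ varies, so $Z$ takes at most $T+1$ values. We let $d_o(w)$ be the most probable one.
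\end{proof}

\subsection{Merging the Stages}

In this subsection, a surrogate is \emph{strongly convex} if its domain $\V$ is compact and each $S(\cdot,y)-c\|\cdot\|^2$ is continuous and convex, for some $c>0$. Then $s(\cdot,q)$ has a unique minimizer $v^\star(q)$, which is continuous in $q$, and $\delta s(v,q)\geq c\|v-v^\star(q)\|^2$. We call such a surrogate \emph{$t$-locating} if, for every $v\in\V$, there is one anchor that is $t$-valid for all $q$ with $v^\star(q)=v$.

The difficulty in appending a stage is that the anchor is a discontinuous function of $v$. We use $\nu=2T+1$ rules for choosing it, at least one of which is locally constant at any given point. Convexity is then restored by a sup-convolution \cite{LL86}.

\begin{lemma}\label{lem:switch}
Let $S$ be $t$-locating on $\V$. Let $(S_o)_{o\in\Y}$ be any continuous convex surrogates with values in $[0,2]$ on a common compact convex set $\W$. There are a continuous convex surrogate $S'$ on $\V\times\W^\nu$ and maps $i:\V\to[\nu]$ and $o:\V\to\Y$ with the following property. If $\delta s'((v,w_1,\dots,w_\nu),q)\leq1$, then $o(v)$ is $t$-valid for $q$ and
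\[
\delta s_{o(v)}(w_{i(v)},q)\leq\delta s'((v,w_1,\dots,w_\nu),q).
\]
If all the $S_o$ are strongly convex, then so is $S'$.
\end{lemma}

\begin{proof}
\emph{Choosing the anchor.} For each core $C$, the set $K_C=\{v^\star(q):q(C)\geq3/4\}$ is nonempty and compact. For $v\in\V$ and $r\geq0$, let
\[
O(v,r)=\bigcap\{C+E_t\;:\;\dist(v,K_C)\leq r\},
\]
where an empty intersection equals $\Y$. This set is empty or an affine subspace of $\F^{2T}$, and it decreases with $r$. Since $S$ is $t$-locating, $O(v,0)\neq\varnothing$ for all $v$.

Consider a family of cores for which the sets $C+E_t$ have no common point. The function $v\mapsto\max_C\dist(v,K_C)$, with the maximum taken over this family, is continuous and positive on $\V$. It thus has a positive minimum. There are finitely many families, so we can fix $r>0$ with $O(v,2\nu r)\neq\varnothing$ for all $v$.

The chain $O(v,0)\supseteq O(v,2r)\supseteq\dots\supseteq O(v,2\nu r)$ consists of $2T+2$ affine subspaces of $\F^{2T}$. Hence there is $i=i(v)\in[\nu]$ with $O(v,(2i-2)r)=O(v,2ir)$. For $v'\in\V$ with $\|v'-v\|\leq r$, the triangle inequality gives
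\[
O(v,2ir)\subseteq O(v',(2i-1)r)\subseteq O(v,(2i-2)r),
\]
so these three sets coincide. For $j\in[\nu]$, let $o_j(v')$ be the first element of $O(v',(2j-1)r)$ in a fixed order on $\Y$, and let $o(v)=o_{i(v)}(v)$. We have obtained two properties:
\begin{itemize}
\item[(a)] $o_{i(v)}(v')=o(v)$ whenever $\|v'-v\|\leq r$;
\item[(b)] $o(v)\in O(v,r)$, so $o(v)$ is $t$-valid for $q$ whenever $\|v-v^\star(q)\|\leq r$.
\end{itemize}

\emph{The surrogate.} For $j\in[\nu]$, define
\[
F_j(v,w,y)=\sup_{v'\in\V}\Big\{S_{o_j(v')}(w,y)-\frac{2}{r^2}\|v-v'\|^2\Big\}.
\]
This function is continuous, as a supremum of an equicontinuous family. It takes values in $[0,2]$, the lower bound coming from $v'=v$. The function $F_j+2\|v\|^2/r^2$ is a supremum of sums of a convex function of $w$ and an affine function of $v$, so it is jointly convex. If every $S_o-c'\|w\|^2$ is convex, the same argument applies after subtracting $c'\|w\|^2$. The terms with $\|v'-v\|>r$ are negative, so (a) gives
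\begin{equation}\label{eq:active}
F_{i(v)}(v,w,y)=S_{o(v)}(w,y).
\end{equation}
With $c$ the strong convexity constant of $S$, set
\[
S'((v,w_1,\dots,w_\nu),y)=\frac{2\nu+1}{c\,r^2}\,S(v,y)+\sum_{j=1}^\nu F_j(v,w_j,y).
\]
Then $S'-\|v\|^2/r^2$ is convex, and $S'$ is strongly convex if all the $S_o$ are.

Since $0\leq F_j\leq2$, the assumption $\delta s'\leq1$ implies $\delta s(v,q)\leq cr^2$. Hence $\|v-v^\star(q)\|\leq r$, and $o(v)$ is $t$-valid by (b). By \eqref{eq:active}, replacing $w_{i(v)}$ by a minimizer of $s_{o(v)}(\cdot,q)$ lowers $s'$ by exactly $\delta s_{o(v)}(w_{i(v)},q)$. This amount is therefore at most $\delta s'$.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{th:dimension}]
The zero surrogate on a single point has dimension $0$ and is $0$-locating. Given a $(t-1)$-locating surrogate, apply Lemma~\ref{lem:switch} to the family $(S_{t,o})_o$ of \eqref{eq:leastsquares}. The result $S'$ is strongly convex. If $(v,w_1,\dots,w_\nu)$ minimizes $s'(\cdot,q)$, then $o(v)$ is $(t-1)$-valid for $q$ and $\delta s_{t,o(v)}(w_{i(v)},q)=0$. By Lemma~\ref{lem:next}, the anchor $\nxt_t(o(v),w_{i(v)})$ is $t$-valid for $q$. It depends only on the minimizer, so $S'$ is $t$-locating.

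After $T$ steps we have a $T$-locating surrogate of dimension $T\nu m^2$. Apply Lemma~\ref{lem:switch} once more, to the family of Lemma~\ref{lem:relaxation}, and decode by $d_{o(v)}(w_{i(v)})$. The excess Bayes risks satisfy $\delta\ell\leq(T+1)\,\delta s'$. This follows from the two lemmas when $\delta s'\leq1$, and it is trivial otherwise. The pair is therefore calibrated. Its dimension is at most
\[
(2T+1)\,T\,(m^2+m+1)\leq2.5\,T^2\cdot1.1\,m^2\leq200\,T^6 .
\]
Finally, $\log|\Y|=2T\log m\geq5T$, so $200\,T^6\leq\log^6|\Y|$.
\end{proof}

\section{Single Surrogates and Sequential Methods}\label{app:methods}

\begin{proof}[Proof of Thm.~\ref{th:single}]
For $T\geq250$ we have $T\geq18\log(8T^2)\geq18\log m$, so $\tau_T\leq1/m$. Moreover, $\log|\Y|/(28\log^2(1/\tau_T))=36/28>1$. Thm.~\ref{th:lower} thus applies with $N=1$. For any normalized surrogate and any decoding, it gives a distribution and a predictor with $\E\,\delta s\leq\tau_T$ and $\E\,\delta\ell\geq1/8$. Since $\delta\ell\leq1$, the event $\delta\ell\geq1/16$ has probability at least $1/16$. On this event $\delta s\geq\zeta(1/16)$. Hence
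\begin{equation}\label{eq:normalizedbound}
\zeta(1/16)\leq16\,\tau_T\qquad\text{for every normalized surrogate and every decoding.}
\end{equation}

For (1), let $v_0$ be the center of the ball. Apply \eqref{eq:normalizedbound} to $\tilde S(v,y)=S(v_0+Dv,y)/(DM)$ with decoding $d(v_0+Dv)$, and use $\delta s(v_0+Dv,q)\leq\beta+DM\,\delta\tilde s(v,q)$.

For (2), apply \eqref{eq:normalizedbound} to the surrogate of Lemma~\ref{lem:normalization} with decoding $d\circ\pi$. This gives $\zeta(1/16)\leq\eta+32k\tau_T/\eta$ for every $\eta\in(0,1]$. If $32k\tau_T\leq1$, take $\eta=\sqrt{32k\tau_T}$. Otherwise the claimed bound exceeds $1$, and it holds because $\zeta(1/16)$ is finite and $\delta s\leq1$.
\end{proof}

\begin{proof}[Proof of Prop.~\ref{prop:embedding}]
Let $S$ embed $L_T$ in dimension $k$. No single output is always optimal, so $k\geq1$. Restrict $S$ to the convex hull of $\iota(\Z')$. By convexity it takes values in $[0,1]$ there, and $\min s(\cdot,q)=\min\ell(\cdot,q)$ for all $q$. Normalize it by Lemma~\ref{lem:normalization} with $\eta=1/16$, so that $\Lambda=32k$. Let $H$ be the function of Appendix~\ref{app:lower} for $\tilde S$ and $P=G=\Y$.

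By \eqref{eq:blind}, $\Lambda H(E_{T-1})\geq1/8$. The cosets of $V_{[T-1]}(\alpha)$ are cores, so $\Lambda H(V_{[T-1]}(\alpha))\leq1/16$. Lemma~\ref{lem:fourier} with $W=\{0\}$, $t=T-1$ and $J=[T-1]$ now gives $1/16\leq32k\,m^{-(T-1)/4}$. We conclude with $m^{(T-1)/4}\geq m^{T/8}=|\Y|^{1/16}$.
\end{proof}

\begin{proof}[Proof of Prop.~\ref{prop:sequential}]
Start from $o_0=0$. Stage $t\in[T]$ uses the surrogate $S_{t,o_{t-1}}$ of \eqref{eq:leastsquares}, and its prediction $w_t$ defines $o_t=\nxt_t(o_{t-1},w_t)$. The last stage uses the pair $(S_{o_T},d_{o_T})$ of Lemma~\ref{lem:relaxation}. For every $q$ and every history,
\[
\delta\ell(d_{o_T}(w_{T+1}),q)\leq36m^2\sum_{t=1}^T\delta s_{t,o_{t-1}}(w_t,q)+(T+1)\,\delta s_{o_T}(w_{T+1},q).
\]
Indeed, if some term of the sum is at least $1/(36m^2)$, the right-hand side is at least $1$. Otherwise $o_T$ is $T$-valid by Lemma~\ref{lem:next}, and Lemma~\ref{lem:relaxation} applies. Taking expectations gives the stated inequality.

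Each domain is contained in a unit cube of dimension $O(T^4)$, and each stage is $O(1)$-Lipschitz. The decomposition \eqref{eq:decomposition} takes polynomial time. So do the maps $\nxt_t$ and $d_o$, which enumerate the lines of $\F^2$ and at most $T+1$ roundings, respectively.
\end{proof}

\end{document}
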